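# Negative dependence in sampling under capacity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brändén & Jonasson (2012) proved that the sum of two independent strongly Rayleigh samples is strongly Rayleigh when conditioned on no unit being drawn twice. We allow any number of samples and arbitrary bounds on the multiplicities. If $Z$ is a sum of independent strongly Rayleigh samples, or any bounded count vector with a stable generating polynomial, then the law of $Z$ given that $Z_i\le c_i$ for all $i$ is conditionally negatively associated under all external fields (CNA+). Stability itself is in general lost. The same holds if all the bounds are lower bounds. Alternatively, a two-sided bound or any log-concave weight may be placed on a single coordinate or on the total size. It follows that every truncation of a strongly Rayleigh measure is CNA+, and that the union of any number of independent strongly Rayleigh samples is conditionally negatively associated. General mixtures of upper and lower bounds are left open.

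*AMS Subject classification:* 60E15, 62D05, 26C10

*Key words and phrases:* Gårding polynomial, negative association, quota, Rayleigh property, truncation

*Short title:* Sampling under capacity constraints

## 1 Introduction

Suppose that an agency runs $m$ surveys on one population of $N$ units. Each survey has its own design, such as Sampford, Pareto or determinantal sampling. Write $X^j_i$ for the indicator that survey $j$ selects unit $i$, so that
$$Z_i=X_i^1+\dots+X_i^m$$
is the number of questionnaires sent to that unit. To limit the response burden, the agency draws the samples independently and accepts the outcome only if $Z_i\le c_i$ for every $i$. The same conditioning arises for a single sample with quotas, where $Z_i$ counts the selected units in stratum $i$.

Variance bounds and tail estimates for statistics $\sum_i y_iZ_i$ with $y_i\ge0$ are readily available when the $Z_i$ are negatively associated. For strongly Rayleigh designs this is so before the conditioning, and one would like to know that it remains so afterwards. The main theorem of Brändén & Jonasson (2012) answers this when $m=2$ and all $c_i=1$, and by induction for all $m$: the accepted sample is again strongly Rayleigh. That conclusion is false for every common capacity $c$ with $2\le c<m$, so larger capacities call for a different argument.

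We show that for arbitrary strongly Rayleigh designs and arbitrary capacities, the accepted vector is negatively associated, and that it stays so under external fields and conditioning on coordinates. The same is true if all the constraints are lower bounds. It is also true for a single log-concave weight, placed on one coordinate or on the total size. The precise statement is Theorem 1 in Section 2. Section 3 gives applications, together with examples that show the limits of the result.

## 2 Capacity constraints and generating polynomials

All random vectors below are bounded and have coordinates in $\mathbb N=\{0,1,\dots\}$, and all conditioning events have positive probability. A vector $Z$ is *negatively associated* (NA) if $\mathrm{Cov}(g(Z),h(Z))\le0$ for all increasing $g,h$ that depend on disjoint sets of coordinates. It is CNA if it is NA given the values of any set of coordinates. It is CNA+ if it is CNA after its law has been reweighted by any external field $\prod_i\lambda_i^{Z_i}$, $\lambda_i>0$.

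A polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. We call $Z$ stable if $\mathbb E[z^Z]$ is stable. A stable 0-1 vector is called *strongly Rayleigh*. Sums of independent stable vectors are stable, and so are the counts of a strongly Rayleigh sample in disjoint strata.

For a multi-affine polynomial $F$ we write $F_S=\prod_{i\in S}\partial_i\,F$ and
$$\Delta_{ij}F=F_iF_j-FF_{ij},\qquad i\ne j.$$
A multi-affine polynomial with nonnegative coefficients, or the measure it defines, is *Rayleigh* if all $\Delta_{ij}F$ are nonnegative on the positive orthant. Following Borcea *et al.* (2009), a measure is PHR if it is a projection of a Rayleigh measure of fixed sample size.

To extend this notion to counts, suppose that $Z_i\le d_i$ and give unit $i$ a block $K_i$ of $d_i$ slots. Given $Z$, fill a uniformly chosen set of $Z_i$ slots in $K_i$, independently for different $i$. The resulting 0-1 vector is a *polarization* of $Z$. In the generating polynomial, $z_i^k$ is replaced by $\binom{d_i}{k}^{-1}e_k$, where $e_k$ is the $k$th elementary symmetric polynomial in the variables of $K_i$. We say that $Z$ is PHR if one of its polarizations is.

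The next two propositions collect known facts.

**Proposition 1** *Let $f$ be a stable polynomial with real coefficients.*

(a) *Each of the following gives a stable polynomial or zero: differentiating, identifying variables, scaling a variable by a positive constant, setting a variable equal to a real number, and polarizing.*

(b) *If $f$ has nonnegative coefficients, its homogenization is stable.*

(c) *If $f$ is multi-affine, then $\Delta_{ij}f\ge0$ at all real points.*

(d) *If $\varphi\ge0$ vanishes outside two consecutive integers, the linear map $z_1^k\mapsto\varphi(k)z_1^k$ takes $f$ to a stable polynomial or zero.*

For (a) and (b) see Borcea *et al.* (2009), where (b) is Theorem 4.5. Part (c) is from Brändén (2007). Part (d) follows from the criterion of Borcea & Brändén (2009) that a linear map with stable symbol preserves stability, since the map sends $(z+w)^d$, for large $d$, to a polynomial $z^kw^{d-k-1}(\alpha w+\beta z)$ with $\alpha,\beta\ge0$.

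**Proposition 2** (a) *A Rayleigh measure $\mu$ satisfies $\mu(S\cup T)\mu(S\cap T)\le\mu(S)\mu(T)$.* (b) *A PHR vector is CNA+.*

Part (a) is Theorem 4.4 of Wagner (2008). For 0-1 vectors, (b) is Theorem 4.10 of Borcea *et al.* (2009), which builds on Feder & Mihail (1992). It passes to counts because a field on $Z_i$ is a constant field on $K_i$, and because the law of the other blocks given the slots of $K_i$ depends only on $Z_i$.

By a *weight* we mean a nonnegative log-concave sequence on $\mathbb N$ without internal zeros. Such sequences are closed under pointwise products and convolution, and they include the coefficient sequences of real-rooted polynomials with nonnegative coefficients. Hence, if $\varphi$ is a weight and $\sum_kp_kz^k$ is such a polynomial, then
$$\tau_0\tau_2\le\tau_1^2,\qquad\text{where }\tau_j=\sum_kp_k\,\varphi(k+j).\tag{1}$$
Given weights $\varphi=(\varphi_1,\dots,\varphi_N)$ with $\mathbb E\prod_i\varphi_i(Z_i)>0$, we let $Z^\varphi$ have the law
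$$\mathbb P(Z^\varphi=k)\ \propto\ \mathbb P(Z=k)\prod_i\varphi_i(k_i).$$

**Definition 1** *Let $c\in\mathbb N$ and $\theta\in[0,1]$. A* cap *is a weight equal to $1$ for $k<c$, to $\theta$ for $k=c$, and to $0$ for $k>c$. A* floor *is a weight equal to $0$, $\theta$ and $1$ in these three ranges. A weight is* neutral *if it is identically $1$ or vanishes outside two consecutive integers. A family of weights is* admissible *if its non-neutral members are all caps, or are all floors, or number at most one.*

Every subfamily of an admissible family is admissible.

Let us recall what is known about $Z^\varphi$. Neutral weights preserve stability by Proposition 1(d). This covers the theorem of Brändén & Jonasson (2012), as well as the truncation of a strongly Rayleigh measure to two consecutive sizes in Borcea *et al.* (2009, Corollary 4.18). General degree truncations preserve the Lorentzian property (Ross *et al.* 2023, Proposition 3.3), but that property gives the Rayleigh inequality only up to a factor 2 (Brändén & Huh 2020).

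The use of log-concave weights to test negative dependence goes back to Karlin & Rinott (1980). Pemantle (2000) studied log-concave weights on the sample size for measures built from independent variables. Kahn & Neiman (2012) treated samples consisting of one unit each, that is, balls thrown into urns. They allow interval conditions on all urns, and prove pairwise inequalities for arbitrary balls and conditional negative association for identically distributed balls.

For caps we use the Gårding polynomials of Fang & Ma (2026). Their results include the Rayleigh property of these polynomials, a linear preserver theorem, and the Gårding property of the spanning set polynomial of a uniform matroid. Lemmas 1–3 are the special cases of their theory that we need, and we give short direct proofs. The lemmas control coordinates on which no constraint acts. The law of the constrained coordinates is in general not Gårding (see Section 3), so it requires a further step. General log-concave weights require a separate argument.

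Call a real multi-affine polynomial $F$ in the variables $(x_i)_{i\in V}$ *full* if the constant $F_V$ is positive, and put
$$U(F)=\{x\in\mathbb R^V: F_S(x)>0\text{ for all }S\subseteq V\}.$$
We regard $F_S$ as a full polynomial in the variables outside $S$, and ignore the coordinates in $S$ when writing $x\in U(F_S)$. Note that if $x\in U(F_i)$, then increasing $x_i$ sufficiently gives a point of $U(F)$.

**Definition 2** *A full polynomial $F$ is* Gårding *if it vanishes on the boundary of $U(F)$.*

For such $F$, any connected set that meets $U(F)$, and on which $F>0$, is contained in $U(F)$.

**Lemma 1** *A full polynomial $F$ is Gårding if and only if $\Delta_{ij}F\ge0$ on $U(F)$ for all $i\neq j$. In that case:*

(a) *every $F_S$ is Gårding;*

(b) *$FF_V\le F_SF_{V\setminus S}$ on $U(F)$ for all $S\subseteq V$;*

(c) *if $x\in U(F_i)$ and $F(x)>0$, then $x\in U(F)$.*

*Proof.* Let $F$ be Gårding and $x\in U(F)$. As a function of its $i$th and $j$th coordinates $s$ and $t$, with the others fixed,
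$$F=D(s-\alpha)(t-\beta)-\Delta/D,$$
where $D=F_{ij}(x)>0$, $\Delta=\Delta_{ij}F(x)$, $\alpha<x_i$ and $\beta<x_j$. If $\Delta<0$, then $F>0$ on the closed quadrant $s\ge\alpha$, $t\ge\beta$, which therefore lies in $U(F)$. But $F_i$ vanishes at its corner. Hence $\Delta\ge0$.

Conversely, assume the inequalities. Divide them by $x_k^2$, for $k\ne i,j$, and let $x_k\to\infty$. This gives the same inequalities for $F_k$ on $U(F_k)$, and by iteration for every $F_S$. Thus for $x\in U(F)$ the function $S\mapsto\log F_S(x)$ is submodular, which gives (b). At a boundary point of $U(F)$ we have $F\ge0$ and some $F_S=0$, so $F=0$ by (b) and continuity. Hence $F$ is Gårding, and the same reasoning gives (a).

For (c), $F$ is positive on the ray from $x$ along which $x_i$ increases, and this ray meets $U(F)$. □

By Proposition 1(c), full stable polynomials are Gårding. So is the product of two Gårding polynomials $F,G$ in disjoint sets of variables, because $U(FG)=U(F)\times U(G)$.

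**Lemma 2** *Let $F=A+x_aB+x_bC+x_ax_bD$ be Gårding, where $A,B,C,D$ are polynomials in the variables of $W=V\setminus\{a,b\}$. If $B+C$ is full in these variables, then it is Gårding.*

*Proof.* We first show that the full polynomial $H(x,s)=B+C+sD$ is Gårding. Let $(x,s)\in U(H)$, so that $x\in U(D)$. Choose $x_a$ and $x_b$ so that
$$P:=F_a=B+x_bD\qquad\text{and}\qquad Q:=F_b=C+x_aD$$
both take the value $H(x,s)/2$. Then $x_a+x_b=s$. By Lemma 1(a) and (c), the chosen point lies in both $U(P)$ and $U(Q)$.

For $S\subseteq W$ we therefore have $H_S=P_S+Q_S\ge P_S$ and $H_{S\cup\{s\}}=P_{S\cup\{b\}}$ at this point. Lemma 1(b) applied to $P$ gives
$$\tfrac12HF_V\le P_S\,P_{(W\setminus S)\cup\{b\}}\le H_S\,H_{(W\setminus S)\cup\{s\}}.$$
The inequality between the outer terms holds throughout $U(H)$, and hence on its closure. Every derivative of $H$ occurs on the right for some $S$. Thus $H$ vanishes on the boundary of $U(H)$.

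Now put $G=B+C$ and let $x\in U(G)$. Then $H_S(x,0)=G_S(x)>0$ for all $S\subseteq W$. In particular $(x,0)\in U(H_W)$. Removing the elements of $W$ one at a time and using Lemma 1(a) and (c), we get $(x,0)\in U(H)$. So $\Delta_{ij}G(x)=\Delta_{ij}H(x,0)\ge0$, and $G$ is Gårding. □

**Lemma 3** *For $0\le r\le d$, the polynomial $g_{d,r}(w)=\sum_{k\ge r}e_k(w_1,\dots,w_d)$ is Gårding.*

*Proof.* We show by induction on $r$ that $g=g_{d,r}$ is Gårding and that $e_r>0$ on $U(g)$. Both claims are clear for $r=0$ and for $r=d$, where $g$ equals $\prod_i(1+w_i)$ and $\prod_iw_i$ respectively.

Let $0<r<d$, and write $w^{(i)}$ for $w$ with its $i$th coordinate deleted. We have $\partial_ig=g_{d-1,r-1}(w^{(i)})$ and
$$(1+w_i)\,\partial_ig-g=e_{r-1}(w^{(i)}).\tag{2}$$
Let $w\in U(g)$. By induction, $e_{r-1}(w^{(i)})>0$. Also $1+w_i=g_{[d]\setminus\{i\}}(w)>0$, so $p(t)=\prod_i(1+tw_i)$ is positive for $0\le t\le1$. For such $t$, identity (2) and the inequality $w_i/(1+tw_i)\le w_i$ give
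$$p(t)\,\frac{d}{dt}\frac{g(tw)}{p(t)}=t^{r-1}\sum_i\frac{w_i}{1+tw_i}\,e_{r-1}(w^{(i)})\le r\,t^{r-1}e_r(w).$$
Since $g(0)=0<g(w)$, this forces $e_r(w)>0$.

By (2), $g\le(1+w_i)\partial_ig$ on the closure of $U(g)$. Suppose that $w$ is in this closure and $g(w)>0$. Then $\partial_ig(w)>0$ for every $i$. Since $w$ lies in the closure of $U(\partial_ig)$, and $\partial_ig$ is Gårding by induction, we get $w\in U(\partial_ig)$ for every $i$. Hence $w\in U(g)$, so $w$ is not a boundary point. □

The next proposition says that admissible weights never create positive correlation between two unweighted 0-1 variables.

**Proposition 3** *Let $f(x,y,z_1,\dots,z_n)$ be stable, with nonnegative coefficients and degree at most one in each of $x$ and $y$. Let $(\varphi_1,\dots,\varphi_n)$ be admissible, and let $L$ be the linear map that replaces $z^k$ by $\prod_i\varphi_i(k_i)$. If*
$$Lf=A+Bx+Cy+Dxy,$$
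*then $AD\le BC$.*

*Proof.* By Proposition 1(d) and (a), applying the neutral weights first leaves a stable polynomial or zero. So we may assume that no weight is neutral. If no weights remain, Proposition 1(c) applies.

We shall use the following approximation. For $0<\varepsilon<1$, replace each variable $t$, of degree at most $d$, by $(t+\varepsilon)/(1+\varepsilon t)$ and multiply by $(1+\varepsilon t)^d$. This preserves stability and makes all coefficients within the degree bounds positive. The result tends to the original polynomial as $\varepsilon\to0$.

*Case 1: all weights are caps.* Let $\varphi_i$ have parameters $c_i$ and $\theta_i$. Multiplying $f$ by $\theta_i+(1-\theta_i)z_i$ and replacing $\varphi_i$ by $\mathbf 1_{\{k\le c_i\}}$ leaves $Lf$ unchanged. So assume that all $\theta_i=1$.

Polarize $z_i$ into a block $K_i$ of $d_i\ge c_i$ variables. Then $Lf$ is obtained by keeping the monomials with at most $c_i$ variables from each $K_i$, and setting those variables equal to $1$. By the approximation we may assume that all coefficients of the polarized $f$ are positive.

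Introduce a new variable $w_a$ for each slot $a$. By Lemma 3,
$$F=f\cdot\prod_ig_{d_i,\,d_i-c_i}\big((w_a)_{a\in K_i}\big)$$
is Gårding. For each slot $a$ in turn, apply $\partial_{z_a}+\partial_{w_a}$ and then set $z_a=w_a=0$. Every intermediate polynomial is full. Indeed, its coefficients are nonnegative, and its top coefficient receives a positive contribution from differentiating in $w_a$ at each step. By Lemma 2 the final polynomial is Gårding.

A monomial $z^Sw^T$ survives all these operations exactly when $T$ is the complement of $S$. The monomial $w^T$ then occurs in the product of the $g$'s exactly when $|S\cap K_i|\le c_i$ for all $i$. So the final polynomial is $Lf$. Its four coefficients are positive, so $(0,0)\in U(Lf)$, and Lemma 1 gives $BC-AD\ge0$.

*Case 2: all weights are floors.* For large $d$, the polynomial $xy\,(z_1\cdots z_n)^d f(1/x,1/y,1/z)$ is stable, because $f$ has real coefficients. This substitution turns floors into caps, and interchanges $A$ with $D$ and $B$ with $C$. So Case 1 applies.

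*Case 3: there is one variable $z$, with an arbitrary weight $\varphi$.* Write
$$f=f_{00}(z)+xf_{10}(z)+yf_{01}(z)+xyf_{11}(z).$$
We may assume that the four polynomials have a common degree $d$ and positive coefficients. We may also assume that $\varphi>0$ on $\{0,\dots,d+1\}$. Indeed, the claim is trivial if $\varphi$ vanishes on this set. Otherwise we continue $\varphi$ beyond its support by geometric tails of ratio $\varepsilon$, which keeps it log-concave for small $\varepsilon$, and let $\varepsilon\to0$.

Put
$$x_0=-C/D,\qquad u=f_{01}+x_0f_{11},\qquad v=f_{00}+x_0f_{10}.$$
Then $Lu=0$ and $Lv=A-BC/D$. We must show that $Lv\le0$.

Suppose first that $u=0$. The coefficient of $z^k$ in $f$ is a stable polynomial $A_k+B_kx+C_ky+D_kxy$. Hence $A_kD_k\le B_kC_k=-x_0B_kD_k$. So every coefficient of $v$ is nonpositive, and we are done.

Now let $u\ne0$. Recall that if $p,q$ are real polynomials, $q\ne0$, and $p(z)+tq(z)$ is stable, then $p/q$ has nonnegative imaginary part on the upper half-plane. It therefore has the classical expansion
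$$\frac{p(z)}{q(z)}=\alpha+\beta z-\sum_\rho\frac{\gamma_\rho}{z-\rho},\qquad\alpha\in\mathbb R,\quad\beta,\gamma_\rho\ge0,\tag{3}$$
where $\rho$ runs over the distinct zeros of $q$, all of which are real.

The polynomial $u=\partial_yf|_{x=x_0}$ is real-rooted. Since $Lu=0$, it has coefficients of both signs, and hence a zero $\zeta>0$. By (3) applied to $f_{01}/f_{11}$, the nonconstant function $u/f_{11}$ has positive derivative on $[0,\infty)$. So $\zeta$ is the only zero of $u$ in $[0,\infty)$, it is simple, and $u>0$ to the right of it. Thus
$$u=(z-\zeta)h,$$
where $h$ has positive coefficients and only negative zeros.

Since $v+yu=f(x_0,y,z)$ is stable, (3) also applies to $v/u$. Multiplying by $u$ and using $Lu=0$, we obtain
$$Lv=\beta\,L(zu)-\sum_\rho\gamma_\rho\,L\Big(\frac{u}{z-\rho}\Big).\tag{4}$$
We check the sign of each term. From $Lu=0$ we have $\zeta=L(zh)/L(h)$, so (1) gives
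$$L(zu)=L(z^2h)-\zeta L(zh)\le0.$$
For $\rho=\zeta$ we have $L(u/(z-\rho))=Lh>0$. For $\rho=-s<0$, write $h=(z+s)\tilde h$ and $\tau_j=L(z^j\tilde h)$. By (1),
$$\zeta=\frac{\tau_2+s\tau_1}{\tau_1+s\tau_0}\le\frac{\tau_1}{\tau_0},$$
so $L(u/(z-\rho))=\tau_1-\zeta\tau_0\ge0$. Hence (4) gives $Lv\le0$. □

We can now prove the main result, which includes the weighted coordinates themselves.

**Theorem 1** *Let $Z$ be stable and let $\varphi$ be an admissible family of weights with $\mathbb E\prod_i\varphi_i(Z_i)>0$. Then $Z^\varphi$ is PHR, and hence CNA+.*

*In particular, let $X^1,\dots,X^m$ be independent strongly Rayleigh samples, let $Z=X^1+\dots+X^m$, and let $c\in\mathbb N^N$. Then the law of $Z$ given $Z\le c$ and the law of $Z$ given $Z\ge c$ are both PHR, and hence CNA+.*

*Proof.* Let $n$ be the largest value of $|Z|=\sum_iZ_i$, and adjoin the coordinate $Z_0=n-|Z|$ with weight $\varphi_0\equiv1$. The extended vector is stable by Proposition 1(b). Choose $d_i\ge1$ with $Z_i\le d_i$ under the unweighted law, and let $f=\sum_Sf(S)z^S$ be the stable generating polynomial of the corresponding polarization.

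The polarization $\xi$ of the weighted vector has law proportional to $f(S)\prod_i\varphi_i(|S\cap K_i|)$. It has fixed size $n$, so it suffices to prove that it is Rayleigh. Fix a positive field $\lambda$ on the slots, not necessarily constant on blocks, and two distinct slots $a$ and $b$. We must show that $\mathrm{Cov}(\xi_a,\xi_b)\le0$ under this field.

Let $J$ index the one or two blocks that contain $a$ and $b$, and let $K_J$ be their union. Sum out the other blocks, with their fields and weights:
$$R=\sum_Sf(S)\,z^{S\cap K_J}\prod_{i\notin J}\lambda^{S\cap K_i}\varphi_i(|S\cap K_i|).$$
We claim that $R$ is Rayleigh. Take any two variables in $K_J$ as $x$ and $y$, and give the other variables of $K_J$ positive values. For $s\in K_i$ with $i\notin J$, substitute $z_s=\lambda_st_i$ in $f$. The result is stable in $x$, $y$ and the $t_i$. Proposition 3, with the weights $(\varphi_i)_{i\notin J}$, is exactly the required inequality for $R$.

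Moreover, $R$ is symmetric within each of its blocks. There are two cases.

*The slots lie in the same block $K_i$.* Let $M(k)$ be the coefficient in $R$ of a monomial of degree $k$. Proposition 2(a) gives $M(p)M(q)\le M(k)M(p+q-k)$ for $0\le p\le k\le q\le d_i$. So $M$ is a weight, and hence so is $M\varphi_i$. Let $\lambda'$ be the field on $K_i\setminus\{a,b\}$. The probability that $(\xi_a,\xi_b)$ takes a specified value with $j$ ones is proportional to
$$\tau_j=\sum_ke_k(\lambda')\,M(k+j)\,\varphi_i(k+j).$$
By (1), $\tau_0\tau_2\le\tau_1^2$, which says that the covariance is nonpositive.

*The slots lie in different blocks, $a\in K_i$ and $b\in K_j$.* Let $M(k,l)$ be the coefficient in $R$ of a monomial with $k$ variables from $K_i$ and $l$ from $K_j$. The joint law of the two block counts is
$$\pi(k,l)\ \propto\ M(k,l)\,\varphi_i(k)\,e_k(\lambda|_{K_i})\,\varphi_j(l)\,e_l(\lambda|_{K_j}).$$
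Proposition 2(a) gives the following inequality for $M$, and therefore for $\pi$:
$$\pi(k,l)\,\pi(k',l')\le\pi(k,l')\,\pi(k',l),\qquad k<k',\ l<l'.\tag{5}$$
Given the counts $(k,l)$, the two blocks are independent. With $\lambda'$ now denoting the field on $K_i\setminus\{a\}$, the slot $a$ is filled with probability
$$p(k)=\frac{\lambda_ae_{k-1}(\lambda')}{\lambda_ae_{k-1}(\lambda')+e_k(\lambda')}.$$
This is increasing in $k$, because $e_k(\lambda')$ is log-concave. Likewise $b$ is filled with an increasing probability $q(l)$. By (5),
$$\mathrm{Cov}(\xi_a,\xi_b)=\sum_{k<k'}\sum_{l<l'}\big(p(k')-p(k)\big)\big(q(l')-q(l)\big)\big(\pi(k,l)\pi(k',l')-\pi(k,l')\pi(k',l)\big)\le0.$$

Thus $\xi$ is Rayleigh. Discarding the block $K_0$ shows that $Z^\varphi$ is PHR, and Proposition 2(b) shows that it is CNA+. □

For a 0-1 vector $Z$ we may take $d_1=\dots=d_N=1$, so the conclusion is PHR in its original sense. The theorem also applies to the stable vector $(Z_0,Z)$. Hence a weight on the total size may be one of the members of the admissible family, with a lower bound on $|Z|$ counting as a cap on $Z_0$.

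## 3 Applications to sampling

Conditional Poisson, Sampford, Pareto and pivotal samples (the last along a fixed tree) are strongly Rayleigh by Brändén & Jonasson (2012). So are determinantal samples with Hermitian kernels, including random spanning trees, by Borcea *et al.* (2009). Any of these may be used in the following schemes.

- **Repeated surveys with bounded burden.** The vector of multiplicities in the introduction is CNA+ for any capacities $c_i$. This remains true if some capacities are replaced by conditions $Z_i\in\{k_i,k_i+1\}$, or if a minimum total size is also required.

  If the samples have fixed sizes with sum $n$, the polarization is a PHR measure of fixed size $n$. Such a measure has the stochastic covering property and hence Gaussian concentration (Pemantle & Peres 2014, Proposition 2.2 and Theorem 3.1). Thus, for every $g$ that is 1-Lipschitz in the $\ell^1$ norm and every $t>0$,
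  $$\mathbb P\big(g(Z)-\mathbb E[g(Z)\mid Z\le c]\ge t\ \big|\ Z\le c\big)\le e^{-t^2/(8n)}.$$
  The bound does not depend on the acceptance probability $\mathbb P(Z\le c)$.

- **Quotas.** Draw one strongly Rayleigh sample, conditioned on having at most $c_i$ units in the $i$th of several disjoint strata. The stratum counts, together with the indicators of the units outside the strata, form a CNA+ vector. An example is a uniform spanning tree with upper bounds on the degrees of a set of pairwise nonadjacent vertices.

  The acceptance probability is log-submodular in the quotas. That is, for every stable $Z$,
  $$\mathbb P(Z\le c\wedge c')\,\mathbb P(Z\le c\vee c')\le\mathbb P(Z\le c)\,\mathbb P(Z\le c').\tag{6}$$
  Indeed, given $Z\le c\vee c'$, the events $Z\le c$ and $Z\le c'$ are decreasing and depend on the disjoint sets $\{i:c_i<c_i'\}$ and $\{i:c_i'<c_i\}$. Both statements have counterparts for lower quotas.

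- **Sample size in a prescribed range.** Let $X$ be strongly Rayleigh, and reweight its law by $\varphi(|X|)$ for any weight $\varphi$. Only one weight in the family can be non-neutral, so the result is PHR. In particular, the law of $X$ given $p\le|X|\le q$ is CNA+ for all $p$ and $q$.

  No other sequences work for all $X$. For independent fair coins, Proposition 2(a) shows that the reweighted law can be Rayleigh only if $\varphi$ is log-concave without internal zeros on $\{0,\dots,N\}$.

- **Pooled samples.** Merge $m$ independent strongly Rayleigh samples and delete duplicates, with no rejection step. The indicators $Y_i=\mathbf 1_{\{Z_i\ge1\}}$ are NA by the closure properties in Joag-Dev & Proschan (1983). Theorem 1 shows that they are CNA, also under any external field with all $\lambda_i\ge1$. To see this, note that the condition $Y_i=0$ is a neutral weight, the condition $Y_i=1$ is a floor, and the field is the floor $(1/\lambda_i,1,1,\dots)$. Increasing functions of distinct coordinates of the resulting NA vector are NA.

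  The set of units drawn more than once is CNA for the same reason, since $Z_i\le1$ is neutral and $Z_i\ge2$ is a floor.

*Remark.* The restriction $\lambda_i\ge1$ for pooled samples is sharp. Let one sample consist of unit 1 or unit 3, and the other of unit 2 or unit 3, with equal probabilities. The union has generating polynomial proportional to $z_1z_2+z_3(1+z_1+z_2)$. For this polynomial $\Delta_{12}=z_3(z_3-1)$, which is negative when $0<z_3<1$.

*Remark.* The conclusion of Theorem 1 cannot be strengthened to stability. Take one unit and $m$ fair coins, and let $2\le c<m$. The accepted count has generating polynomial proportional to $\sum_{k\le c}a_kz^k$, where $a_k=\binom mk$. We have
$$\frac{a_{c-1}^2}{a_{c-2}\,a_c}=\frac{c}{c-1}\cdot\frac{m-c+2}{m-c+1}<\frac{2c}{c-1}.$$
This violates Newton's inequality for a real-rooted polynomial of degree $c$.

Nor need the accepted law be Gårding in the general sense of Fang & Ma (2026). Let each of three samples consist of one of two units, chosen uniformly, and require $Z_1\le2$. The generating polynomial is proportional to $z_2(z_2^2+3z_1z_2+3z_1^2)$, which is positive exactly when $z_2>0$. Its derivative in $z_1$ changes sign on that set, and their Theorem 1.1 rules this out for Gårding polynomials. Complementing the samples only interchanges the two variables.

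*Remark.* We have not been able to decide whether Theorem 1 holds for every family of weights, and in particular for arbitrary caps on some coordinates together with arbitrary floors on others. Admissibility enters only through Proposition 3, so it would suffice to extend that inequality.

We collect the conclusions of this section.

**Theorem 2** *Let $Z$ be a sum of independent strongly Rayleigh samples, or the vector of counts of one such sample in disjoint strata. Then $Z$ satisfies* (6). *It is CNA+ under each one of the following conditions: arbitrary upper bounds on its coordinates, arbitrary lower bounds on its coordinates, or a two-sided bound on one coordinate or on its total. Moreover, the union of any finite number of independent strongly Rayleigh samples is CNA under every external field whose entries are at least $1$.*
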